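# On the Nesting Hierarchy of Polynomial-Size Justification Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested justification systems combine rule sets that are evaluated under different semantics. For finite systems, what nesting can contribute is conciseness. We determine when it does so, up to constant factors in the nesting depth. We consider finite systems whose components use the Kripke-Kleene, well-founded or co-well-founded branch evaluation. A replacement for such a system may use arbitrary auxiliary facts, but must give the goal the same value under every three-valued interpretation of the open facts. For polynomially bounded $d$, we show that polynomial-size systems of depth $O(d(n))$ can always be replaced by polynomial-size systems of depth $O(h(n))$ if and only if $d=O(h+\log n)$. Above logarithmic depth, every unbounded factor in the depth thus adds something that no polynomial increase in size can make up for. The separation is unconditional and is witnessed by explicit propositional fixpoint definitions. It also holds for monotone transformations that reduce the number of priorities of parity games.

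## 1 Introduction

*Justification theory* (Denecker et al. 2015) gives meaning to a set of rules by means of trees that explain why a fact holds. A *branch evaluation* decides which of these trees are acceptable, and different evaluations give different semantics. In a *nested justification system*, several rule sets, each with its own evaluation, are arranged in a tree.

Marynissen et al. (2022) characterised the semantics of nested systems in two ways, by *compression* and by *merging*, and used them to represent the fixpoint definitions of Hou et al. (2010). One of their motivations is that nesting increases the representational capacity of the theory. For finite systems, this capacity has to be measured in terms of size, since compression removes the nesting. It is then natural to ask how much depth is really needed. Can a system of depth $d$ be rewritten into one of smaller depth $h$ at polynomial cost, if arbitrary auxiliary facts are allowed?

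Work on parity games gives a positive answer when $d$ is logarithmic in the size (Calude et al. 2017; Jurdziński and Lazić 2017). We show that, apart from constant factors in the depth, this is the only case in which the answer is always positive. The result concerns finite systems built from the three usual parametric evaluations, compared under all three-valued interpretations. For instance, depth $\log^3 n$ cannot in general be reduced to depth $\log^2 n$ at polynomial cost, and neither can depth $n$ be reduced to depth $n/\log\log n$.

The main difficulty is that the competing system is itself recursive, and may be nested almost as deeply as the original. Circuit lower bounds normally proceed by induction along the gates, and here there is no order on which to base such an induction.

The paper makes three contributions. (1) A *hierarchy theorem* that determines all inclusions between the polynomial-size depth classes. (2) A *size–depth trade-off*: for explicit fixpoint definitions of size polynomial in $n$, passing from depth $d\le n$ to depth $h$ costs $n^{\Theta(\log\Delta/\log\log\Delta)}$, whenever $\Delta=d/(h+\log n)$ exceeds a fixed constant. (3) A *lower bound method for recursive circuits*, in which positional determinacy takes the place of induction along the gates.

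**Outline of the paper**: Section 2 recalls nested systems and parity games. Section 3 states the main results, and Section 4 translates between systems and circuits. The hard systems are defined in Section 5, and their lower bound is explained in Section 6. Section 7 concludes and discusses related work. Full proofs are in the appendices.

## 2 Preliminaries

Logarithms are binary and $[k]=\{1,\dots,k\}$. The *density* of a subset of a finite set is the fraction of elements it contains.

We follow Marynissen et al. (2022). Facts come with an involution $\sim$ and include the logical facts $\mathbf f<\mathbf u<\mathbf t$. Each fact is *defined* or *open*, and the logical facts are open. A defined fact $x$ has a sign, opposite to that of $\sim x$, and one or more rules $x\leftarrow A$, where $A$ is a non-empty set of facts. A *justification* for $x$ is a possibly infinite labelled tree with root $x$. Its leaves carry open facts, and the children of every other node form the body of a rule for that node.

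We use three branch evaluations. Each maps a finite branch to its last element.

- The *Kripke-Kleene* evaluation $\mathcal B_{\rm KK}$ maps infinite branches to $\mathbf u$.
- The *well-founded* evaluation $\mathcal B_{\rm wf}$ maps an infinite branch to $\mathbf t$ if it is eventually negative, to $\mathbf f$ if it is eventually positive, and to $\mathbf u$ otherwise.
- The *co-well-founded* evaluation $\mathcal B_{\rm cwf}$ is the same with the signs exchanged.

A *nested system* is a tree of *components*, each with its own evaluation. Every defined fact belongs to one component, together with its complement. Its rules may use open facts and facts of that component, its ancestors and its descendants. In a finite system, every infinite branch has a unique outermost component that it visits infinitely often. Under the merging semantics, the branch is restricted to that component and evaluated there.

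An *interpretation* $\mathcal I$ assigns $\mathbf f$, $\mathbf u$ or $\mathbf t$ to the open facts, respecting $\sim$ and the logical facts. The value of a justification is the least value of its branches under $\mathcal I$. The *supported value* $\mathrm{SV}(x,\mathcal I)$ is the greatest value of a justification for $x$.

A *game* is a finite directed graph whose positions are owned by Eve or Adam and whose edges have priorities in $\{0,\dots,H\}$. A player who cannot move loses. Eve wins an infinite play if the largest priority seen infinitely often is even, and Adam wins it otherwise.

We order $\mathbb N^H$ lexicographically, with index $H$ the most significant, and write $\mu|_p$ for the entries of index at least $p$. Eve's vectors vanish at even indices. For these, $\mu'\lhd_p\mu$ means $\mu'|_p\le\mu|_p$, with strict inequality if $p$ is odd. Adam's vectors and relation are defined with the parities exchanged. For vectors $A,A'$ of Eve, vectors $B,B'$ of Adam and $p\ge1$,
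$$A'\lhd_p A\ \text{ and }\ B'\lhd_p B\quad\text{imply}\quad A'+B'<A+B. \tag{1}$$

Let $\mu$ be a partial map from positions to the vectors of one player. An edge from $v$ to $v'$ with priority $p$ is *progressive* if both values are defined and $\mu(v')\lhd_p\mu(v)$. The map is a *progress measure* if, within its domain, every position of the player has a progressive edge and all edges from positions of the opponent are progressive.

**Theorem 2.1** (Emerson and Jutla 1991; Jurdziński 2000). *A player wins from every position in the domain of one of their progress measures. They have a progress measure defined on their entire winning region, and the opponent has a positional strategy that wins from all other positions.*

## 3 The Nesting Hierarchy

**Definition 3.1.** A *standard system* is a finite nested system whose components use $\mathcal B_{\rm KK}$, $\mathcal B_{\rm wf}$ or $\mathcal B_{\rm cwf}$, together with a defined fact $x$ called its *goal*. Its *size* is the number of facts and components plus the total length of the rules. Its *depth* is the largest number of components on a path from the root of the nesting tree. It *defines* the function $\mathcal I\mapsto\mathrm{SV}(x,\mathcal I)$. A standard system *simulates* another if they have the same open facts and define the same function.

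Unnested systems have depth 1. A simulating system may use any defined facts, may use negation freely, and need not be complementary.

The hard systems will be of a much more restricted kind. We call a standard system a *fixpoint definition* if it uses only $\mathcal B_{\rm wf}$ and $\mathcal B_{\rm cwf}$, its rules for positive facts contain no negated facts, and its other rules are obtained by complementation.

**Definition 3.2.** For $d:\mathbb N\to\mathbb N_{>0}$, the class $\mathsf{Nest}[d]$ consists of the sequences of functions whose $n$-th member is defined by a standard system of size $n^{O(1)}$ and depth $O(d(n))$.

**Theorem 3.3.** *Let $d,h:\mathbb N\to\mathbb N_{>0}$, with $d$ polynomially bounded. Then*
$$\mathsf{Nest}[d]\subseteq\mathsf{Nest}[h]\quad\text{if and only if}\quad d(n)=O(h(n)+\log n).$$

In particular,
$$\mathsf{Nest}[1]=\mathsf{Nest}[\log n]\subsetneq\mathsf{Nest}[\log n\log\log n]\subsetneq\mathsf{Nest}[\log^2n]\subsetneq\mathsf{Nest}[\log^3 n]\subsetneq\cdots$$
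The "if" direction is a consequence of known results. The "only if" direction follows from the next theorem.

**Theorem 3.4.** *There are constants $c_1,c_2,\Delta_0>0$ with the following property. Let $n\ge d$ and $h$ be positive integers with $\Delta=d/(h+\log n)\ge\Delta_0$. Then there is a fixpoint definition of size at most $n^{40}$ and depth at most $d$ such that the least size $s$ of a standard system of depth at most $h$ simulating it satisfies*
$$n^{c_1\log\Delta/\log\log\Delta}\le s\le n^{c_2\log\Delta/\log\log\Delta}.$$

**Remark 3.5.** The lower bound uses only interpretations in which every open atom is $\mathbf t$ or $\mathbf u$, and only asks whether the goal is $\mathbf t$. If the simulating system is itself a fixpoint definition, $\mathbf u$ can be replaced by $\mathbf f$, so the bound then holds for two-valued equivalence as well. With two-valued interpretations *and* unrestricted negation, unnested systems can imitate arbitrary Boolean circuits. We make no claim about that setting.

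## 4 Nested Systems as Parity Circuits

A *parity circuit* is a game whose positions are called *gates*. One gate is the *output*, and terminal gates are labelled with inputs or Boolean constants. All edges leaving a gate have the same priority. The circuit *accepts* a set of true inputs if Eve wins from the output, where she wins at a terminal gate exactly if its label is true. Her gates act as disjunctions and Adam's as conjunctions.

**Proposition 4.1.** *Let $\theta\in\{\mathbf u,\mathbf t\}$.*

1. *For a standard system of size $s$ and depth at most $h$ with goal $x$, there is a parity circuit with $O(s)$ gates and fan-in at most two that accepts the set of open facts of value at least $\theta$ exactly when $\mathrm{SV}(x,\mathcal I)\ge\theta$. Its priorities lie in $\{2,\dots,2h+1\}$ for $\theta=\mathbf t$, and in $[2h]$ for $\theta=\mathbf u$.*
2. *For a parity circuit with $s$ gates and edges and $d$ distinct priorities, there is a fixpoint definition of size $O(s)$ and depth at most $d$ that is related to it in this way for both values of $\theta$.*

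The succinct progress measures of Jurdziński and Lazić (2017) now give the collapse of the lowest levels.

**Proposition 4.2.** *Every standard system of size $s$ and depth $h$ is simulated by an unnested one of size $(s2^h)^{O(1)}$.*

## 5 Stack Systems

The hard systems use nesting to check a value without storing it.

**Example 5.1.** For $0\le t\le D$, take open atoms $\mathit{in}_t$ and $\mathit{out}_t$ and the rules
$$\mathit{idle}\leftarrow \mathit{in}_t,\mathit{push}_t;\qquad \mathit{push}_t\leftarrow\mathit{busy};\qquad \mathit{busy}\leftarrow \mathit{out}_t,\mathit{pop}_t;\qquad \mathit{pop}_t\leftarrow\mathit{idle}.$$
From the outside in, the components define $\mathit{pop}_D,\mathit{push}_D,\dots,\mathit{pop}_0,\mathit{push}_0$. They use $\mathcal B_{\rm cwf}$ for $\mathit{pop}$ and $\mathcal B_{\rm wf}$ for $\mathit{push}$. The innermost one also defines $\mathit{idle}$ and $\mathit{busy}$. Then $\mathit{idle}$ is true exactly if $\mathit{in}_t$ and $\mathit{out}_{t'}$ are true for some $t\le t'$, although $\mathit{busy}$ does not record $t$.

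We use this mechanism at every level of a stack. Fix positive integers $b,K,D,m$, and write $\star$ for the letter $K+1$. *Leaves* are words of length $b$ over $[K+1]$, and *nodes* are shorter words. There are $N=(K+1)^b$ leaves. The leaf obtained by padding a word $z$ with $\star$ is $\bar z$.

A *comparison* is a word $zc$, where $z$ is a node and $c\in[K]$. For a leaf $u$, let $\Gamma(u)$ be the set of comparisons $zc$ such that $z$ is a prefix of $u$ and $c$ is at most the letter following $z$ in $u$. There are $N-1$ comparisons, and $|\Gamma(u)|\le bK\le N$.

**Definition 5.2.** The *stack circuit* is played in rounds, starting at the leaf $\star^b$. At a leaf $u$:

1. Eve chooses an *option* $o\in[m]$.
2. Adam chooses $w=zc\in\Gamma(u)$.
3. Eve chooses a value $t\in\{0,\dots,D\}$.
4. Adam either stops at the input $\mathit{ok}(u,o,w,t)$ or continues.

Suppose he continues. If $w$ is a prefix of $u$, the round *leaves* $w$ and the next leaf is $\bar z$. Otherwise it *enters* $w$ and the next leaf is $\bar w$. Put $\beta=(b-1-|z|)K+K-c$. Entering passes a gate of priority $2(D+1)\beta+2t+1$, and leaving passes one of priority $2(D+1)\beta+2t+2$. All other gates have priority 1. The *stack system* is the corresponding fixpoint definition.

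The stack system has size $O(N^2Dm)$ and depth at most $2bK(D+1)$. Call a play *faithful* if, whenever it leaves a comparison, its value is at least the value with which that comparison was last entered.

**Lemma 5.3.** *The stack circuit accepts if and only if Eve has a strategy under which every play is faithful and no play ends at a false input.*

Storing part of each value therefore trades depth for size.

**Proposition 5.4.** *For every integer $\lambda\ge1$, the stack system is simulated by a fixpoint definition of depth at most $2bK(\lfloor D/\lambda\rfloor+2)$ and size $O(N^2Dm\lambda^b)$. It is also simulated by an unnested one of size $O(N^2Dm(D+1)^b)$.*

## 6 A Lower Bound for Systems of Smaller Depth

We use two families of inputs. Let $\ell$ label the comparisons with values in $\{0,\dots,D\}$, and let $\ell'$ label them with values in $[D+1]$.

- Let $\pi$ assign an option to each leaf. In the *positive instance* $(\ell,\pi)$, the input $\mathit{ok}(u,o,w,t)$ is true exactly if $o=\pi(u)$ and $t=\ell(w)$.
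- Let $\phi$ assign to each pair $(u,o)$ an element of $\Gamma(u)$. In the *negative instance* $(\ell',\phi)$, the input $\mathit{ok}(u,o,w,t)$ is false exactly if $w=\phi(u,o)$ and the statements "$t\ge\ell'(w)$" and "$w$ is a prefix of $u$" have the same truth value.

**Lemma 6.1.** *The stack circuit accepts every positive instance and no negative instance.*

**Theorem 6.2.** *Let $M,b,h,D$ be positive integers with $D\ge2^{M+22}(1+h/b)$. Put*
$$a=M(M+1),\qquad K=2^{14}a^3,\qquad N=(K+1)^b,\qquad m=(ND)^{16}.$$
*Suppose a parity circuit with $s$ gates, fan-in at most two and priorities in $\{2,\dots,2h+1\}$ accepts every positive instance and no negative instance. Then $s^7m^3>2^{Mb/4}$.*

We describe the idea here and give the details in Appendix C. A comparison $w$ *succeeds* if $\ell(w)\ge\ell'(w)$. A pair $(\ell,\ell')$ *selects* a leaf: start at the empty word, and always append the least letter whose comparison succeeds, or $\star$ if there is none.

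In a small circuit, Eve has a progress measure on each positive instance and Adam has one on each negative instance. Their sum serves as a rank. The options ensure that the rank can be decreased unless the selected leaf belongs to a short list. We keep changing the selected leaf by two operations. *Planting* makes a comparison succeed with equal labels on both sides. *Retracting* lowers Eve's label at a planted comparison, so that it fails again.

Planting does not increase the rank, because the measures can be chosen to be stable under many changes of the instance. Retracting may increase it. However, it is enough to stay below the rank at which the comparison was planted, and this is certified by a single priority. These priorities are monotone along the stack, so there are only $(O(1+h/b))^b$ patterns of them. That is too few to block the retraction of well-chosen labels. The process therefore never stops, although it descends in a finite order.

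## 7 Conclusion, in View of Related Work

For standard systems under three-valued equivalence, we have determined the nesting hierarchy at polynomial size. It collapses up to logarithmic depth, and above that it is strict for every unbounded factor. Theorem 6.2 is also a statement about parity games: beyond $O(\log n)$ priorities, no polynomial-size monotone transformation reduces their number by an unbounded factor.

Bradfield (1998) proved that the alternation hierarchy of the modal $\mu$-calculus is strict. That result concerns a single formula on all structures. In our setting every function is definable at depth 1, and the issue is size. Games with Boolean inputs at their terminal positions were studied by Pauly (2018), who related them to monotone circuits and fixpoint operators. The correspondence between justifications and strategies is due to Marynissen et al. (2020).

The closest earlier lower bound is that of Czerwiński et al. (2019) on universal trees and separating safety automata. It constrains one method of removing all priorities. Our bound applies to arbitrary parity circuits, including those that keep all but an unbounded factor of the priorities. For $h=1$, its exponent is within a factor $O(\log\log\Delta)$ of the exponent achieved by universal trees. It is not a bound on running time, and polynomial-time algorithms for parity games have recently been announced (see arXiv:2612.09645).

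Several ingredients come from circuit complexity. That three-valued inputs reduce circuits with negation to monotone ones is the idea behind the hazard-free lower bounds of Ikenmeyer et al. (2019). The options are index gadgets, as in Raz and McKenzie (1999) and Garg et al. (2020). We analyse them with sunflowers, following Razborov (1985) and Lovett et al. (2022). The thick sets of Appendix C come from Raz and McKenzie (1999), and the spread sets are obtained by the density increment of Göös et al. (2016). What we add is the use of determinacy to apply these tools to recursive circuits, and the planting and retracting argument.

Some questions remain open. The upper bound in Theorem 3.4 is proved for stack systems, and we do not know whether all systems admit the same trade-off. In particular, we do not know whether the depth can always be halved at polynomial cost. Components with stable or supported evaluations are not covered by our results.

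## Appendix A. Proofs for Section 4

*Proof of Proposition 4.1.* (1) At a defined fact Eve chooses a rule, and Adam then chooses an element of its body. Justifications correspond to strategies of Eve.

Call a fact *good* if it is negative in a well-founded component or positive in a co-well-founded one. Consider a component at depth $i$, the root having depth 1.

- For $\theta=\mathbf t$, give its good facts priority $2(h-i)+2$ and its other facts $2(h-i)+3$.
- For $\theta=\mathbf u$, give priority $2(h-i)+2$ to its good facts, and to all its facts if it uses $\mathcal B_{\rm KK}$. Give its other facts $2(h-i)+1$.

The largest priority seen infinitely often on a branch comes from the outermost component visited infinitely often. It is even exactly when the branch has value at least $\theta$. Gates for rules, and gates added to reduce the fan-in, receive the least priority in the stated range.

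(2) Make each non-terminal gate a positive fact. A gate of Eve has one rule for each successor, and a gate of Adam has a single rule containing all successors. Complementation exchanges these two shapes and so has linear cost. Use a chain of components, one for each priority, with larger priorities further out. Odd priorities get $\mathcal B_{\rm wf}$ and even ones $\mathcal B_{\rm cwf}$. An infinite branch from the output is positive, so it has value $\mathbf t$ if Eve wins it and $\mathbf f$ otherwise. ∎

*Proof of Proposition 4.2.* For games with $g$ positions and $e$ odd priorities, there is a fixed set $\mathcal U$ of at most $2g\binom{\lceil\log g\rceil+e+1}{e}\le8g^22^e$ vectors such that every progress measure of Eve can be replaced by one with the same domain and values in $\mathcal U$ (Jurdziński and Lazić 2017; see Czerwiński et al. 2019, Proposition 2.1 and Theorem 2.2).

Apply this to both circuits of Proposition 4.1(1). Let Eve carry a vector from $\mathcal U$, chosen freely at the start. After a move of priority $p$ she must replace her vector $\mu$ by some $\mu'\lhd_p\mu$, and she wins all infinite plays. If she wins the original circuit, she wins the new one by following a measure. Conversely, an infinite play that admits such vectors has an even largest recurring priority. We obtain equivalent circuits $F_{\mathbf t}$ and $F_{\mathbf u}$ with one even priority.

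Put both into a single co-well-founded component, and add a goal with the rules $x\leftarrow F_{\mathbf t}$ and $x\leftarrow\mathbf u,F_{\mathbf u}$. Every set accepted by $F_{\mathbf t}$ is accepted by $F_{\mathbf u}$. Hence the new goal reaches each threshold exactly when the old one does. ∎

## Appendix B. Properties of Stack Systems

*Proof of Lemma 5.3.* The priorities form one block for each pair $(|z|,c)$, and lexicographically smaller pairs have higher blocks.

Consider an infinite faithful play, and let $(j,c)$ be the least pair used infinitely often. Eventually no smaller pair is used, so the first $j$ letters of the leaf form a constant word $z$. Rounds with larger pairs do not affect whether the next letter is $c$. Hence entering and leaving $zc$ alternate. By faithfulness, each entering priority is exceeded by the following leaving priority, so Eve wins the play.

Conversely, fix a positional winning strategy of Eve. Suppose that a play following it leaves $zc$ with value $t'$ after last entering it with $t>t'$. The leaf is $\bar z$ after the last round whose comparison has length at most $|z|$, or at the start if there is no such round. Consider the last visit to $\bar z$ before the offending round. Since that visit, no comparison of length at most $|z|$ has been used and no child of $z$ has been left. Children of $z$ have therefore been entered in decreasing order, ending with $zc$. The offending round closes a cycle through $\bar z$. As $2t+1>2t'+2$, the largest priority on this cycle is odd. Adam can repeat it forever, a contradiction. ∎

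*Proof of Proposition 5.4.* With each letter other than $\star$, store the residue $\rho=t\bmod\lambda$ of the value with which it was entered. In the priorities, replace an entering value $t$ by $\lfloor t/\lambda\rfloor+1$ and a leaving value $t'$ by $\lfloor(t'-\rho)/\lambda\rfloor+1$. Blocks of $2(\lfloor D/\lambda\rfloor+2)$ priorities then suffice. The second number is at least the first exactly when $t'\ge t$. The proof of Lemma 5.3 applies unchanged, since the residues stored for $z$ are constant along the cycle considered there. The new circuit thus accepts the same sets.

For the second claim, store the values in full, let Eve lose at an unfaithful round, and let her win all infinite plays. In both cases, apply Proposition 4.1(2). ∎

*Proof of Lemma 6.1.* In a positive instance, Eve plays $\pi(u)$ and $\ell(w)$. All plays are faithful and all inputs she meets are true.

In a negative instance, Adam plays $\phi(u,o)$ and stops as soon as he can reach a false input. As long as he continues, each $w$ is entered with a value at least $\ell'(w)$ and left with a smaller one. Entering decreases the leaf lexicographically, so an infinite play contains a leaving round and is unfaithful. ∎

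## Appendix C. Proof of Theorem 6.2

Suppose that a circuit as in the theorem, with output $g_0$, satisfies $s^7m^3\le2^{Mb/4}$. Put
$$H=2h+1,\qquad \delta=2^{-Mb/4},\qquad L=(ND)^7,\qquad k=\lfloor2\log s/\log m\rfloor+1.$$
Then $s^2<m^k\le s^2m$, so $sm^{3k}\le1/\delta$. Since $m\ge2^b$ and $m\ge2^M$, it follows that $k\le M$ and $k\le b$.

We restrict the labellings as follows. Let $R=512a$ and $Q=32a$, and identify $[K]$ with $[a]\times[R]\times[Q]$. Each node $z$ has $a$ *cells*.

- An element $x\in X$ gives every cell a value $x_{z,i}\in[R]\times[Q]\times[D]$. We put $\ell_x(z(i,r,q))=t$ if $x_{z,i}=(r,q,t)$. All other labels are $0$.
- An element $y\in Y$ gives every cell a function $y_{z,i}:[R]\to[Q]\times[D]$. We put $\ell'_y(z(i,r,q))=t$ if $y_{z,i}(r)=(q,t)$. All other labels are $D+1$.

Cell $i$ *fires* at $z$ if some comparison $z(i,r,q)$ succeeds. For fixed $y$, a uniformly random $x_{z,i}$ fires with probability at most $1/Q$.

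A *pin* is a partial map from at most $2k$ comparisons to $\{0,\dots,D+1\}$. The number $P$ of pins is at most $(3ND)^{2k}$. An element of $X$ or $Y$ *respects* a pin if its labelling extends it.

### C.1 Remembering Few Options

A *sunflower* with kernel $\alpha$ is a family of distinct sets whose pairwise intersections all equal $\alpha$. Any family of more than $j!(L-1)^j$ sets of size $j$ contains a sunflower with $L$ members (Erdős and Rado 1960). We view partial maps as sets of pairs.

For $x\in X$ we define a game $G_x$. Eve owns the *pairs* $(g,\alpha)$, where $g$ is a gate and $\alpha$ assigns options to at most $2k$ leaves. At a pair she has three kinds of moves.

- *Forget.* She moves to $(g,\alpha')$ for some $\alpha'\subsetneq\alpha$.
- *Split.* She moves to a *triple* $(g,\alpha,I)$, where $I\supsetneq\operatorname{dom}\alpha$ is a set of at most $2k$ leaves. There she names a sunflower with kernel $\alpha$, consisting of $L$ maps with domain $I$. Adam picks a member $\alpha'$, and play continues at $(g,\alpha')$.
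- *Play.* The owner of $g$ picks a successor $g'$, and play continues at $(g',\alpha)$ along an edge with the priority of $g$. If $g$ is terminal, the play ends. Eve then wins exactly if $g$ is the constant true or an input $\mathit{ok}(u,\alpha(u),w,\ell_x(w))$ with $u\in\operatorname{dom}\alpha$.

All other edges have priority 1. Let $V$ be the set of pairs and triples. Then $|V|\le s(4N^2m)^{2k}$, and hence
$$4N2^b\,|V|\,P\ \le\ 4N^2s\,(12N^3Dm)^{2k}\ \le\ sm^{3k}\ \le\ 1/\delta. \tag{2}$$

**Lemma C.1.** *Eve wins every $G_x$ from $(g_0,\emptyset)$.*

*Proof.* Suppose not. Let $\nu$ be a measure for Adam on his whole winning region, extended by $\infty$ elsewhere. Because Eve can forget, $\nu(g,\alpha)$ is monotone in $\alpha$. Call $\alpha$ *critical* for $g$ if $\nu(g,\alpha')<\nu(g,\alpha)$ for all $\alpha'\subsetneq\alpha$.

The critical maps with a common domain contain no sunflower with $L$ members. Otherwise the kernel would have a smaller value than every member. Its value would then be finite, and splitting would show that some member has a value at most that of the kernel. There are at most $N^j/j!$ domains of size $j$, so at most $(NL)^j$ maps of size $j$ are critical for $g$.

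Choose $\pi$ uniformly at random, and note that $NL/m\le m^{-1/2}$. The probability that $\pi$ extends a non-empty critical map for $g_0$, or a critical map of size greater than $k$ for any gate, is at most
$$\sum_{j\ge1}m^{-j/2}+s\sum_{j>k}m^{-j/2}\le4m^{-1/2}<1.$$
Fix a $\pi$ for which neither happens, and put $\nu^*(g)=\max_{\alpha\subseteq\pi}\nu(g,\alpha)$. An inclusion-minimal maximiser $\alpha_g$ is critical. So $|\alpha_g|\le k$ and $\alpha_{g_0}=\emptyset$, and $\nu^*(g_0)$ is finite.

We claim that the finite part of $\nu^*$ is a measure for Adam on the positive instance $(\ell_x,\pi)$. True terminal gates have value $\infty$. Let $g$ be a non-terminal gate of finite value, and let $\alpha$ be the union of the maps $\alpha_{g'}$ over its at most two successors. Then $|\alpha|\le2k$, $\nu(g,\alpha)\le\nu^*(g)$, and $\nu(g',\alpha)=\nu^*(g')$ for each successor. The progress condition for playing at $(g,\alpha)$ therefore gives the one at $g$. So the circuit rejects a positive instance, a contradiction. ∎

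### C.2 Stable Progress Measures

A *test* on a finite set $Z$ is a pair $(C,\mathcal R)$, where $C\subseteq Z$ and $\mathcal R$ is a family of non-empty subsets of $Z$. We require that every subset of $Z$ of density greater than $\delta$ includes a member of $\mathcal R$.

**Lemma C.2.** *Let $(G_\zeta)_{\zeta\in Z}$ be games that share a set $V_0$ of positions and are all won by the same player from $v_0\in V_0$. Assume that all priorities are at least 1 if this player is Eve, and at least 2 if it is Adam. Let $\mathcal T$ be a set of tests with $|V_0||\mathcal T|\delta\le1/2$. Then the player has progress measures $\mu_\zeta$ in $G_\zeta$ such that:*

1. *$\mu_\zeta(v_0)$ is defined for at least half of all $\zeta$.*
2. *If $v\in V_0$, $\mu_\zeta(v)$ is defined, $(C,\mathcal R)\in\mathcal T$ and $\zeta\in C$, then some $\mathcal P\in\mathcal R$ satisfies $\zeta\in\mathcal P\subseteq C$ and $\mu_{\zeta'}(v)\le\mu_\zeta(v)$ for all $\zeta'\in\mathcal P$.*

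*Proof.* Take the disjoint union of the games. In front of each $(v,\zeta)$ with $v\in V_0$, insert a *checkpoint* owned by the opponent, and redirect incoming edges to it. There the opponent either proceeds to $(v,\zeta)$ or names a test $(C,\mathcal R)$ with $\zeta\in C$. In the latter case the player must name some $\mathcal P\in\mathcal R$ with $\zeta\in\mathcal P\subseteq C$. The opponent then picks $\zeta'\in\mathcal P$, and play resumes at the checkpoint of $(v,\zeta')$. New edges have priority 0 if the player is Eve and 1 if it is Adam.

Take a measure for the player on the whole winning region. Read off $\mu_\zeta$ from the copy of $G_\zeta$, using the value of the checkpoint for positions in $V_0$. These are progress measures, and they satisfy the second claim.

For the first claim, fix a positional strategy that wins for the opponent on his whole winning region. Given $v$ and a test, consider those $\zeta$ for which the checkpoint of $(v,\zeta)$ lies in this region and the strategy names that test. If they included some $\mathcal P\in\mathcal R$, the player could answer with $\mathcal P$ forever and win. So they have density at most $\delta$. At least half of all $\zeta$ thus belong to none of these sets. If the opponent won from the checkpoint of $(v_0,\zeta)$ for such a $\zeta$, he would do so without naming a test, and so would win $G_\zeta$. ∎

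We use three kinds of sets. *Bundle $i$* at a node $z$ consists of cell $i$ of $z$ and all cells of nodes that extend a word $z(i,r,q)$.

- A non-empty $\mathcal P\subseteq X$ is *spread at $z$* if its members agree at all proper prefixes of $z$, every bundle at $z$ is constant on $\mathcal P$ or free, and at least one is free. A bundle is *free* if, for a uniform member of $\mathcal P$, each of its values has at most twice its uniform probability.
- A set $\mathcal P\subseteq X$ is *wide at $z$* if its members agree at all prefixes of $z$, including $z$, and their restrictions to the nodes extending $z\star$ have density greater than $2^{-M}$.
- A non-empty $\mathcal Q\subseteq Y$ is *thick at $z$* if its members agree at all proper prefixes of $z$ and all its lines have density greater than $2^{-a}/a$. The *$i$-line through $y\in\mathcal Q$* is the set of values $y'_{z,i}$ of those $y'\in\mathcal Q$ that agree with $y$ in the other cells of $z$.

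**Lemma C.3.** *Let $T$ be a non-empty set of proper prefixes of a leaf $u$.*

1. *Suppose $u$ continues with $\star$ after every $z\in T$. Then every subset of $X$ of density greater than $2^{-a|T|}$ includes a set that is spread at some $z\in T$. The same holds for $Y$ and thick sets.*
2. *Suppose $u$ continues with $\star$ after no $z\in T$. Then every subset of $X$ of density greater than $2^{-M|T|}$ includes a set that is wide at some $z\in T$.*

*Proof.* Reveal cells in groups along $u$. At $z\notin T$, reveal the cells of $z$. At $z\in T$, reveal a *special* group. For spread sets, it consists of all bundles at $z$. For thick sets, it consists of the cells of $z$. For wide sets, first reveal the cells of $z$, and let the special group consist of the cells of the nodes extending $z\star$. By the assumption on $u$, all these groups are disjoint.

Let $\varepsilon$ be $2^{-a}$ or $2^{-M}$, as appropriate. Suppose that on the given set, for every value of the earlier groups, each special group took at most an $\varepsilon$ fraction of its values. Then the set would have density at most $\varepsilon^{|T|}$. So there are $z\in T$ and a subset whose members agree on the earlier groups and take more than an $\varepsilon$ fraction of the values of the special group at $z$. Keep one member for each value. For wide sets we are done.

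For spread sets, as long as some unfixed bundle is not free, fix it to a value that violates freeness. This more than doubles the density within the product of the unfixed bundles. It therefore happens fewer than $a$ times, and the remaining bundles are free.

For thick sets, repeatedly delete a non-empty line of density at most $2^{-a}/a$. Each line is deleted at most once. The density lost is thus at most $2^{-a}$, and a non-empty thick set remains. ∎

### C.3 Ranks

Put $b_1=\lceil b/(4M+4)\rceil$ and $b_2=\lceil b/4\rceil$. Both $2^{-ab_1}$ and $2^{-Mb_2}$ are at most $\delta$. We form a test for every pin, every leaf, and every $T$ as in Lemma C.3, with $|T|=b_1$ in part 1 and $|T|=b_2$ in part 2. Its set $C$ consists of the elements that respect the pin. Its family $\mathcal R$ consists of the sets that are spread, thick or wide, respectively, at some $z\in T$. There are at most $2PN2^b$ tests on each of $X$ and $Y$, so by (2) the counting hypothesis of Lemma C.2 holds. We make three choices, in this order.

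*First*, apply Lemma C.2 to the games $G_x$, with $V_0=V$, to obtain measures $A_x$ for Eve. At each triple in the domain of $A_x$, fix a sunflower whose choice is progressive.

*Second*, choose $\phi$ with the following property. For each fixed sunflower, at a triple $(g,\alpha,I)$, and each choice of $f(u)\in\Gamma(u)$ for $u\in I\setminus\operatorname{dom}\alpha$, some member $\alpha'$ satisfies $\phi(u,\alpha'(u))=f(u)$ for all these $u$.

Such a $\phi$ exists. Indeed, $b^{2k}\le(2k)!\,e^b$, $2k\le K$ and $k\le b$ give $(bK)^{2k}\le K^{4k}e^b\le N^5$. For a random $\phi$, the $L$ members succeed independently, each with probability at least $N^{-5}$. There are at most $|X||V|N^5\le e^{3ND}$ requirements, and each fails with probability at most $e^{-L/N^5}<e^{-3ND}$.

*Third*, apply Lemma C.2 to the circuit on the negative instances $(\ell'_y,\phi)$, with $V_0$ the set of gates. This gives measures $B_y$ for Adam.

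Say that $w\in\Gamma(u)$ *refutes* $u$ if it fails and is a prefix of $u$, or succeeds and is not. Every leaf other than the selected one is refuted, at the first letter where the two differ.

Let $v\in V$ have gate $g$ and map $\alpha$. We call $(v,x,y)$ *live* if $A_x(v)$ and $B_y(g)$ are defined and $\phi(u,\alpha(u))$ refutes $u$ for every $u\in\operatorname{dom}\alpha$. Its *rank* is $A_x(v)+B_y(g)$. Its two *pins* are the restrictions of $\ell_x$ and $\ell'_y$ to the comparisons $\phi(u,\alpha(u))$. The refutations are preserved if $x$ and $y$ are replaced by elements that respect these pins.

**Lemma C.4.** *Let $(v,x,y)$ be live. Unless $v$ is a triple whose set $I$ contains the selected leaf, there is a live $(v',x,y)$ of smaller rank.*

*Proof.* Follow Eve's measure. Edges of priority 1 strictly decrease it, which settles forgetting and moving to a triple. At a triple, let $f(u)$ refute $u$ for each new leaf $u$, and take the member of the sunflower provided by $\phi$. If Eve plays at a non-terminal gate, take the successor prescribed by its owner's measure. That move is progressive for both players, so (1) applies.

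Finally, Eve cannot play at a terminal gate $g$. As $B_y(g)$ is defined, $g$ is false in the negative instance. As Eve wins, it must be some $\mathit{ok}(u,\alpha(u),w,\ell_x(w))$. Together these say that $w=\phi(u,\alpha(u))$ and that $w$ does not refute $u$, contrary to liveness. ∎

### C.4 Configurations

Given $x$ and $y$, let $z_j$ be the prefix of length $j$ of the selected leaf, for $0\le j<b$. Level $j$ is *quiet* if no cell fires at $z_j$, and *busy* otherwise.

**Lemma C.5.** *Fix $y$, a word $z$ and an integer $e\ge0$. Choose $x$ uniformly on the nodes extending $z$, and run the selection from $z$. With probability at least $1-16^{-e-1}$, every initial segment of this run satisfies $\#\mathrm{busy}\le e+M\cdot\#\mathrm{quiet}$.*

*Proof.* Given the past, each level is busy with probability at most $a/Q=1/32$. Since $16/32+16^{-M}\le1$, the quantity $16^{\#\mathrm{busy}-M\cdot\#\mathrm{quiet}}$ is a non-negative supermartingale starting at 1. It reaches $16^{e+1}$ with probability at most $16^{-e-1}$. ∎

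We will designate some busy levels as *planted*. At a planted level $j$, exactly one cell fires, and its succeeding comparison $z_j(i,r,q)$ has the same label $t_j$ on both sides. The level also carries an *anchor* $\gamma_j$, which is the rank of some live triple. Write $\gamma_j^{\rm odd}$ for the anchor with its even entries set to zero.

For $v'\in V$, a pin $\kappa$ and $p\in[H]$, let $\tau_j(v',\kappa,p)$ be the least $t\in[D]$ for which there is a set, wide at $z_j$, all of whose members $x'$ satisfy the following conditions:

- $x'$ agrees with $x$ at the proper prefixes of $z_j$;
- $x'_{z_j,i}=(r,q,t)$, and no other cell fires at $z_j$ for $(x',y)$;
- $x'$ respects $\kappa$, and $A_{x'}(v')\lhd_p\gamma_j^{\rm odd}$.

If there is no such $t$, the value is $\infty$. The function $\tau_j$ depends only on the anchor, the word $z_j(i,r,q)$, the cells of $x$ at proper prefixes of $z_j$, and the cells of $y$ at $z_j$ other than $i$. In particular, **it does not depend on $t_j$**.

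A *trap* consists of a position $v'\in V$, a pin $\kappa$, a set $T$ of $b_2$ levels, and a non-increasing sequence $(p_j)_{j\in T}$ in $[H]$. It *survives* level $j$ if $j\notin T$, or if $j$ is planted and $\tau_j(v',\kappa,p_j)=t_j$. For $0\le j\le b$, let
$$\Phi_j=\sum D^{-|\{j'\in T\,:\,j'\ge j\}|},$$
where the sum ranges over the traps that survive all levels before $j$.

**Definition C.6.** A *configuration* is a live triple together with planted levels and anchors, such that:

1. The anchors, listed by increasing level and followed by the rank of the triple, form a strictly decreasing sequence. We call this sequence the *signature*.
2. In each initial segment of the levels, the number of busy unplanted levels is at most $M$ times the number of quiet levels.
3. $\Phi_{j+1}\le16\,\Phi_j$ for every planted level $j$.

**Lemma C.7.** *In a configuration, no trap survives all levels.*

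*Proof.* The number of such traps is $\Phi_b$. At unplanted levels $\Phi_{j+1}\le\Phi_j$, so $\Phi_b\le16^b\Phi_0$. By (2), $|V|P2^b<2^{Mb_2}$. Moreover, $\binom{H+b_2}{b_2}\le(36(1+h/b))^{b_2}$. Hence
$$\Phi_b\le16^b\,|V|P\,2^b\binom{H+b_2}{b_2}D^{-b_2}<\left(\frac{2^{M+16}\cdot36\,(1+h/b)}{D}\right)^{b_2}<1.\qquad∎$$

Configurations exist. Choose $y$ with $B_y(g_0)$ defined. At least half of all $x$ have $A_x(g_0,\emptyset)$ defined. By Lemma C.5 with $e=0$, one of them satisfies condition 2 with no planted levels.

Compare signatures in the Kleene–Brouwer order: a sequence is smaller than another if it properly extends it, or if it is smaller at the first place where they differ. This is a linear order, and there are finitely many signatures. Fix a configuration $(v,x,y)$ with least signature. Let $\gamma$ be its rank and $g$ the gate of $v$. We finish the proof by constructing a configuration with a smaller signature.

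### C.5 Retracting

Suppose that at least $b/2$ levels are planted. Let $\kappa$ be the pin of $x$.

For a planted level $j$, let $p_j$ be the largest index at which $\gamma$ and $\gamma_j$ differ. As the anchors decrease and exceed $\gamma$, the sequence $(p_j)$ is non-increasing. We have $A_x(v)\lhd_{p_j}\gamma_j^{\rm odd}$, and likewise $B_y(g)\lhd_{p_j}\gamma_j-\gamma_j^{\rm odd}$. By (1),
$$A_{x'}(v)\lhd_{p_j}\gamma_j^{\rm odd}\quad\text{implies}\quad A_{x'}(v)+B_y(g)<\gamma_j. \tag{3}$$

By Lemma C.2, at all but at most $b_2-1$ planted levels $j$, the element $x$ lies in a set that is wide at $z_j$ and whose members $x'$ respect $\kappa$ and satisfy $A_{x'}(v)\le A_x(v)$. Such a set shows that $\tau_j(v,\kappa,p_j)\le t_j$. By Lemma C.7, equality holds at no more than $b_2-1$ planted levels. Since $2(b_2-1)<b/2$, some planted level has $\tau_j(v,\kappa,p_j)<t_j$.

Take a wide set witnessing this smaller value. For each member $x'$, no cell fires at $z_j$ against $y$. By wideness and Lemma C.5 with $e=M$, we can choose $x'$ so that every initial segment of the selection from $z_j\star$ satisfies $\#\mathrm{busy}\le M+M\cdot\#\mathrm{quiet}$.

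The triple $(v,x',y)$ is live, and by (3) its rank is less than $\gamma_j$. Keep only the planted levels before $j$. Their data are unchanged, so conditions 1 and 3 hold. Condition 2 holds because level $j$ has become quiet. The new signature agrees with the old one before $\gamma_j$ and is smaller at that place.

### C.6 Planting

Suppose instead that fewer than $b/2$ levels are planted. By condition 2, the number of quiet levels exceeds $b/(2M+2)>2(b_1-1)$.

By Lemma C.2 for both players, there is a quiet level $j$ with the following property. Writing $z=z_j$, there are a set $\mathcal P\ni x$ spread at $z$ and a set $\mathcal Q\ni y$ thick at $z$ such that, for all $x'\in\mathcal P$ and $y'\in\mathcal Q$, the triple $(v,x',y')$ is live and has rank at most $\gamma$.

Let $i$ be a free bundle of $\mathcal P$. Let $\Lambda$ be the $i$-line through $y$, and put $\Lambda_r=\{\eta(r):\eta\in\Lambda\}$. The density of $\Lambda$ exceeds $4^{-a}$. Hence fewer than $32a=R/16$ of the sets $\Lambda_r$ have density at most $15/16$. For every $(r,q,t)$ with $(q,t)\in\Lambda_r$, fix some $y'\in\mathcal Q$ that has $y'_{z,i}(r)=(q,t)$ and agrees with $y$ in the other cells of $z$.

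Choose $x'\in\mathcal P$ uniformly, write $x'_{z,i}=(r,q,t)$, and take the corresponding $y'$ if it exists. We intend to keep the planted levels before $j$ and to plant level $j$ with anchor $\gamma$ and label $t$. Each of the following bad events depends only on bundle $i$. The bounds are for a *uniform* value of that bundle.

- $(q,t)\notin\Lambda_r$. This has probability at most $2/16$.
- $v$ is a triple and $z(i,r,q)$ is a prefix of a leaf in its set $I$. This has probability at most $2k/(RQ)\le1/16$.
- The intended planting gives $\Phi_{j+1}>16\,\Phi_j$. For fixed $(r,q)$, a trap with $j\in T$ survives level $j$ for at most one value of $t$, and its weight is then multiplied by $D$. Other traps keep their weight. The average of $\Phi_{j+1}$ over $t$ is thus at most $\Phi_j$, and the probability is at most $1/16$.
- $y'$ exists, but some initial segment of the selection from $z(i,r,q)$ has $\#\mathrm{busy}>M\cdot\#\mathrm{quiet}$. Since $y'$ depends only on $(r,q,t)$, Lemma C.5 bounds this probability by $1/16$.

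As bundle $i$ is free, these events have total probability at most $10/16$ for $x'\in\mathcal P$.

We also need that no other cell fires at $z$. In those cells $y'$ agrees with $y$. A constant bundle has the same value as in $x$, and its cell does not fire because level $j$ was quiet. The cell of a free bundle fires with probability at most $2/Q$. This adds at most $2a/Q=1/16$.

Some $x'$ therefore avoids all bad events. The leaf selected by $(x',y')$ extends $z(i,r,q)$, so Lemma C.4 gives a live triple $(v',x',y')$ of rank $\gamma'<\gamma$. With the intended planted levels, it is a configuration. Its signature consists of the old anchors before level $j$, followed by $\gamma$ and $\gamma'$. If no anchor was discarded, it properly extends the old signature. Otherwise $\gamma$ takes the place of a larger anchor. In both cases the signature is smaller.

This contradicts minimality and proves Theorem 6.2. ∎

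## Appendix D. Proofs for Section 3

*Proof of Theorem 3.4.* Throughout, $\Delta_0$ is a sufficiently large constant. Put $M=\lfloor\frac12\log\Delta\rfloor$, and take $K=\Theta(M^6)$ as in Theorem 6.2. Then $2^{M+28}K\le\Delta\le n$. Put
$$b=\left\lfloor\frac{\log n}{\log(K+1)}\right\rfloor\ge1,\qquad D=\left\lceil2^{M+22}(1+h/b)\right\rceil,\qquad m=(ND)^{16}.$$
The stack system has depth at most
$$2bK(D+1)\le2^{M+24}K(b+h)\le\Delta(h+\log n)=d.$$
Hence $N,D\le n$ and $m\le n^{32}$, and the size is at most $n^{40}$.

Let a standard system of size $s$ and depth at most $h$ simulate it. Represent an instance by giving true inputs the value $\mathbf t$ and false inputs the value $\mathbf u$. No negated input then has value $\mathbf t$. Apply Proposition 4.1(1) with $\theta=\mathbf t$, and replace the negated inputs and the logical facts by constants. By Lemma 6.1, the resulting circuit satisfies the hypothesis of Theorem 6.2. So
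$$s=\Omega\big(2^{Mb/28}\,n^{-14}\big).$$
Since $Mb=\Theta(\log n\cdot\log\Delta/\log\log\Delta)$, this gives the lower bound.

For the upper bound, use Proposition 5.4. If $h\ge8bK$, take $\lambda=\lceil4bKD/h\rceil\le\Delta$. The depth is then at most $h/2+4bK\le h$. If $h<8bK$, then $D+1\le\Delta$, and we take the unnested system. In both cases the size is $O(n^{40}\Delta^b)=n^{O(\log\Delta/\log\log\Delta)}$. ∎

*Proof of Theorem 3.3.* Suppose that $d=O(h+\log n)$. For those $n$ with $h(n)\ge\log n$, depth $O(d(n))$ is already $O(h(n))$. For the others it is $O(\log n)$, and Proposition 4.2 applies.

Otherwise, $\rho(n)=d(n)/(h(n)+\log n)$ tends to infinity along an infinite set of values of $n$. Fix an integer $e$ with $d(n)\le n^e$ for $n\ge2$, and put $h'(n)=\lceil d(n)/\sqrt{\rho(n)}\rceil$. Along that set, both $h'/h$ and $d/(h'+e\log n)$ tend to infinity. For large $n$ in the set, apply Theorem 3.4 to $n^e$, $d(n)$ and $h'(n)$. For all other $n$, take a trivial system. The resulting sequence of functions lies in $\mathsf{Nest}[d]$. It requires superpolynomial size at depth $h'$, and hence at depth $O(h)$. ∎
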